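\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\title{Hub-and-Spokes Power Grids: A Short Proof of the Condition for
Locally Stable Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alternating current grid needs a synchronized state that survives small
disturbances. For the swing equations on a hub-and-spokes network, Walth,
Sajadi, Carbone and Hodge showed that a unique locally stable synchronized
state exists exactly when the power that each spoke must exchange with the hub
is strictly smaller in magnitude than its coupling. We give a short,
self-contained proof for any number of generators, with arbitrary positive
inertias, dampings and symmetric couplings. The proof uses no linearization and
no matrices. It reduces the theorem to finding the local minima of the function
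$-Ps-K\cos s$ of one variable, and so settles existence, uniqueness, stability
and the degenerate case of critical coupling together. We also show that the
global convergence assertion accompanying the original theorem is false, and we
give an explicit region of attraction in its place.
\end{abstract}

\section{Introduction}

Generators joined by transmission lines can lock to a common frequency without
central coordination, provided that the lines are strong enough. On a few
networks the required strength is known exactly. Walth, Sajadi, Carbone and
Hodge \cite{walth} determined it for the hub-and-spokes network proposed for the
lunar surface. Their argument, as outlined in their main text, computes the
fixed points, analyzes the Jacobian to single out a stable one at large
coupling, and then sharpens the conclusion with a Lyapunov function. Closely
related results were already known for trees. D\"orfler, Chertkov and Bullo
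\cite{dcb} gave the exact condition for a stable state with phase differences
below $\pi/2$ along the lines. Manik, Timme and Witthaut
\cite[Corollary~2]{mtw} also showed the instability of the other fixed points,
by the shortest earlier argument that we know. It rests on a spectral criterion
that relates the Hessian of the potential to the linearized dynamics; see
\cite{cj,glbw} for this criterion with unequal inertias and dampings. At
critical coupling the Hessian is singular, and this method leaves a fixed point
undecided. An ``if and only if'' with a strict inequality requires that case as
well.

We show that the spectral analysis can be omitted entirely. When phases are
measured from the hub, and frequencies from their synchronized value, the energy
is a sum of functions of one coordinate each. The stable fixed points are its
strict local minima, and these can be read off one spoke at a time. Beyond
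calculus and compactness, we use only existence, uniqueness and continuous
dependence for ordinary differential equations.

The ingredients are classical. Energy functions with one term per line go back
at least to Bergen and Hill \cite{bh}. Separability of the potential on a tree
is used by Buescu, D'Aniello and Oliveira \cite{bdo} for identical oscillators
without inertia. The link between stability and energy minima in damped
mechanical systems is due to Lagrange, Dirichlet, Kelvin and Tait, and
Salvadori, and the limit-point argument is that of Barbashin, Krasovskii and
LaSalle; see \cite{rhl,lasalle}. We prove everything that we need from these
sources. Our contribution is the observation that these ideas alone give the
whole theorem.

\section{Results}

\subsection{Network Topology and Dynamic Model}\label{sec:model}

Generator $1$ is the hub, and generators $2,\dots,n$, with $n\ge2$, are each
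joined to the hub alone. The model of \cite{walth} is
\begin{equation}\label{eq:swing}
\begin{aligned}
\dot\delta_i&=\Delta\omega_i-\Delta\omega_n,\qquad i=1,\dots,n,\\
m_1\Delta\dot\omega_1&=-D_1\Delta\omega_1+A_1
   -\sum_{j=2}^nK_j\sin(\delta_1-\delta_j),\\
m_i\Delta\dot\omega_i&=-D_i\Delta\omega_i+A_i
   -K_i\sin(\delta_i-\delta_1),\quad i\ge2.
\end{aligned}
\end{equation}
The phases $\delta_i$ are taken relative to generator $n$, so that
$\delta_n=0$, and $\Delta\omega_i$ is the deviation from the reference frequency
$\omega_R$. Throughout, the inertias $m_i=2H_i/\omega_R$, the dampings $D_i$ and
the couplings $K_i=K_{1i}=K_{i1}$ are positive. The net power exports $A_i$ are
arbitrary real constants. Put
\[
\Delta\omega_{sync}=\frac{\sum_{j=1}^nA_j}{\sum_{j=1}^nD_j},\qquad
P_i=A_i-D_i\Delta\omega_{sync},
\]
so that $P_1+\dots+P_n=0$. We use the coordinates
\[
x_i=\delta_i-\delta_1\ \ (i\ge2),\qquad
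v_i=\Delta\omega_i-\Delta\omega_{sync}\ \ (i\ge1).
\]
This change is invertible, also modulo $2\pi$, because $\delta_1=-x_n$ and
$\delta_i=x_i-x_n$. Give spoke $i$ the potential
\[
U_i(s)=-P_is-K_i\cos s,\qquad U_i'(s)=K_i\sin s-P_i.
\]
Since $P_1=-\sum_{j\ge2}P_j$, system \eqref{eq:swing} becomes
\begin{equation}\label{eq:hub}
\begin{aligned}
\dot x_i&=v_i-v_1,&&i\ge2,\\
m_1\dot v_1&=-D_1v_1+\textstyle\sum_{j\ge2}U_j'(x_j),\\
m_i\dot v_i&=-D_iv_i-U_i'(x_i),&&i\ge2.
\end{aligned}
\end{equation}
We work with $z=(x,v)\in\mathbb R^{2n-1}$, and identify phases modulo $2\pi$
when counting fixed points. The vector field is globally Lipschitz, so it has a
continuous flow $\phi_t$ defined for all time.

The energy is
\begin{equation}\label{eq:energy}
E(x,v)=\sum_{i=1}^n\tfrac12m_iv_i^2+\sum_{i=2}^nU_i(x_i).
\end{equation}
Up to a constant, this is the function of \cite{walth} written in the frame that
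rotates at the synchronized frequency. When we differentiate it along
\eqref{eq:hub}, the coefficient of $U_i'(x_i)$ is $v_1-v_i+(v_i-v_1)=0$. Hence
\begin{equation}\label{eq:dissipation}
\dot E=-\sum_{i=1}^nD_iv_i^2\le0.
\end{equation}

This identity also locates the fixed points. If $E(\phi_1z)=E(z)$, then $v=0$
throughout $0\le t\le1$, and the spoke equations show that $z$ satisfies
\begin{equation}\label{eq:fixed}
v=0,\qquad K_i\sin x_i=P_i\quad(i\ge2).
\end{equation}
Conversely, every solution of \eqref{eq:fixed} is a fixed point of
\eqref{eq:hub}. Thus the fixed points are exactly the solutions of
\eqref{eq:fixed}, and
\begin{equation}\label{eq:strict}
E(\phi_1z)<E(z)\quad\text{unless $z$ is a fixed point.}
\end{equation}
Every fixed point is synchronized, since $v=0$. The fixed points are isolated,
since the sine takes each value at most twice per period.

\subsection{Stability of Synchronized Modes}\label{sec:main}

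We call a fixed point \emph{stable} if it is stable in the sense of Lyapunov,
and \emph{unstable} otherwise. It is \emph{asymptotically stable} if it is
stable and attracts a neighborhood of itself.

\medskip
\noindent\textbf{Theorem.}
{\itshape Let all $m_i$, $D_i$ and $K_i$ be positive. System \eqref{eq:swing}
has a unique stable synchronized fixed point, modulo $2\pi$, if and only if
\begin{equation}\label{eq:condition}
|D_i\Delta\omega_{sync}-A_i|<K_i\qquad\text{for }i=2,\dots,n.
\end{equation}
In that case this point is asymptotically stable, and it is given by $v=0$ and
$x_i=a_i:=\arcsin(P_i/K_i)$. If \eqref{eq:condition} fails, even by an equality,
no fixed point is stable.}
\medskip

In physical terms, line $i$ must carry the power $P_i$ in synchronized
operation, and \eqref{eq:condition} says that every line has capacity to spare.

\begin{proof}
Let $p$ be a fixed point, and let $B$ be any closed ball centered at $p$ that
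contains no other fixed point.

\emph{Step 1: a trajectory that stays in $B$ tends to $p$.} Along such a
trajectory $\phi_tz$, the energy decreases to a finite limit $L$. If
$\phi_{t_k}z\to q$ with $t_k\to\infty$, then $\phi_{t_k+1}z\to\phi_1q$, so
$E(q)=L=E(\phi_1q)$. By \eqref{eq:strict}, $q$ is fixed, and so $q=p$. Since $B$
is compact, $\phi_tz\to p$.

\emph{Step 2: $p$ is stable if and only if it is a strict local minimum of $E$,
and it is then asymptotically stable.} If $p$ is stable, the trajectory of every
$z\ne p$ close enough to $p$ stays in $B$. It therefore tends to $p$, and
\[
E(z)>E(\phi_1z)\ge E(p).
\]
Conversely, if $p$ is a strict local minimum, then $\min_{\partial B}E>E(p)$ for
every sufficiently small $B$. A trajectory that starts close enough to $p$ has
energy below this minimum, so it never reaches $\partial B$. Thus $p$ is stable,
and by Step~1 it is asymptotically stable.

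\emph{Step 3: the minima.} Each term of \eqref{eq:energy} depends on its own
coordinate. Hence $E$ has a strict local minimum exactly where $v=0$ and every
$U_i$ has a strict local minimum. If $|P_i|\ge K_i$, then
$U_i'(s)=K_i\sin s-P_i$ never changes sign, so $U_i$ is monotone and has no
such minimum. If $|P_i|<K_i$, then $U_i'$ has two zeros per period. It passes
from negative to positive at $a_i$, and from positive to negative at $\pi-a_i$,
so $a_i$ is the only local minimum modulo $2\pi$.

Thus $E$ has no strict local minimum if \eqref{eq:condition} fails. If
\eqref{eq:condition} holds, it has exactly one modulo $2\pi$, namely $(a,0)$,
which is a fixed point by \eqref{eq:fixed}. Step~2 completes the proof.
\end{proof}

Under \eqref{eq:condition}, equation \eqref{eq:fixed} has $2^{n-1}$ solutions
modulo $2\pi$, of which all but one are unstable. This agrees with \cite{mtw}
and corrects the count $2^{2n-2}$ printed in \cite{walth}. We turn next to
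trajectories that start far from the stable point.

\subsection{The Region of Attraction}\label{sec:global}

The abstract of \cite{walth} states the result as one of local stability, which
is the theorem just proved. The main text adds that, under
\eqref{eq:condition}, every initial state except the unstable fixed points is
attracted to the stable one. We do not prove this addition, because it is false.
Supplementary Note~1 shows that it fails for every choice of parameters
satisfying \eqref{eq:condition}. The same note gives a two-generator example,
satisfying \eqref{eq:condition}, in which an open set of initial states never
synchronizes. Replacing ``every'' by ``almost every'' therefore does not repair
the assertion.

What the energy does provide is an explicit region of attraction. Assume
\eqref{eq:condition}, and set
\[
b_i=2K_i\cos a_i-|P_i|\,(\pi-2|a_i|),\qquad i\ge2.
\]
These numbers are positive, and every initial state with
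\begin{equation}\label{eq:basin}
\begin{gathered}
-\pi-a_i<x_i<\pi-a_i\quad(i\ge2),\\
E(x,v)-E(a,0)<\min_{i\ge2}b_i
\end{gathered}
\end{equation}
converges to $(a,0)$. The proof is in Supplementary Note~2.

\section{Perspectives}

The saving can be measured against the route through \cite{mtw}. After finding
the fixed points, that route needs positivity of a weighted graph Laplacian for
the stable point, and a negative direction of the Hessian for each of the
others. It then needs a theorem transferring these signs to the nonsymmetric
Jacobian, followed by the theorems on stability and instability by
linearization. To reach the theorem above, it would also need a separate
nonlinear argument for $|P_i|=K_i$. Steps~1--3 replace all of these, and the
critical case costs nothing extra, because $U_i$ is still monotone there.
Compared with \cite{walth}, we keep the energy function and discard the Jacobian
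analysis and the large-coupling stage. Linearization remains useful for decay
rates, which are not part of the theorem.

The brevity does not depend on there being a single hub. The authors of
\cite{walth} raise the question of several connected hub-and-spokes systems. As
long as the resulting network is a tree, the same proof applies and recovers the
criterion of \cite{dcb,mtw}, together with instability at critical coupling.
Supplementary Note~3 gives the change of notation. On a network with cycles, the
phase differences along the lines are no longer independent coordinates, so
Step~3 does not apply. Several stable states can then coexist \cite{mtw}.

\begin{thebibliography}{99}

\bibitem{walth}
M.~Walth, A.~Sajadi, M.~Carbone, and B.~M.~Hodge, ``Lunar power grid: Network
structure and spontaneous synchronization,'' arXiv:2404.06374, 2024.

\bibitem{dcb}
F.~D\"orfler, M.~Chertkov, and F.~Bullo, ``Synchronization in complex oscillator
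networks and smart grids,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~110,
pp.~2005--2010, 2013.

\bibitem{mtw}
D.~Manik, M.~Timme, and D.~Witthaut, ``Cycle flows and multistability in
oscillatory networks,'' \emph{Chaos}, vol.~27, 083123, 2017. Numbering as in
arXiv:1611.09825.

\bibitem{cj}
T.~Coletta and P.~Jacquod, ``Linear stability and the Braess paradox in
coupled-oscillator networks and electric power grids,'' \emph{Phys. Rev. E},
vol.~93, 032222, 2016.

\bibitem{glbw}
E.~Ginzburg-Ganz, Y.~Levron, J.~Belikov, and G.~Weiss, ``Generalized H matrix
stability for power systems,'' arXiv:2611.09796, 2026.

\bibitem{bh}
A.~R.~Bergen and D.~J.~Hill, ``A structure preserving model for power system
stability analysis,'' \emph{IEEE Trans. Power App. Syst.}, vol.~100,
pp.~25--35, 1981.

\bibitem{bdo}
J.~Buescu, E.~D'Aniello, and H.~M.~Oliveira, ``A sharp matrix criterion for
Morse--Smale dynamics in discrete oscillator networks,'' arXiv:2610.10993, 2026.

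\bibitem{rhl}
N.~Rouche, P.~Habets, and M.~Laloy, \emph{Stability Theory by Liapunov's Direct
Method}. Springer, 1977.

\bibitem{lasalle}
J.~P.~LaSalle, ``Some extensions of Liapunov's second method,'' \emph{IRE Trans.
Circuit Theory}, vol.~7, pp.~520--527, 1960.

\bibitem{bb}
S.~P.~Bhat and D.~S.~Bernstein, ``A topological obstruction to continuous global
stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems
Control Lett.}, vol.~39, pp.~63--70, 2000.

\bibitem{strogatz}
S.~H.~Strogatz, \emph{Nonlinear Dynamics and Chaos}, 3rd~ed. Chapman and
Hall/CRC, 2024.

\bibitem{pai}
M.~A.~Pai, \emph{Energy Function Analysis for Power System Stability}. Kluwer,
1989.

\end{thebibliography}

\section*{Supplementary Information}

The proof of the theorem uses none of the following notes.

\subsection*{Supplementary Note 1: Failure of Global Convergence}

\emph{Exceptional initial states always exist.} The obstruction is topological
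and of a familiar kind; compare \cite{bb}. Assume \eqref{eq:condition}. The
points $(a+2\pi k,0)$, $k\in\mathbb Z^{n-1}$, are asymptotically stable, so
their basins in $\mathbb R^{2n-1}$ are nonempty, open and pairwise disjoint. A
trajectory that converges to $(a,0)$ modulo $2\pi$ lies in one of these basins,
since it eventually comes arbitrarily close to one of the translates, and the
system is periodic in $x$. Let $S$ be the countable set of unstable fixed
points. If every state outside $S$ converged to $(a,0)$ modulo $2\pi$, the
basins would partition $\mathbb R^{2n-1}\setminus S$. This is impossible,
because the complement of a countable set in $\mathbb R^d$ is connected for
$d\ge2$.

\emph{They can fill an open set.} We use the classical running motion of a
weakly damped pendulum under constant torque \cite[Chapter~8]{strogatz}. Let
$n=2$, let $m_1,m_2>0$ be arbitrary, and take
\[
D_i=\frac{m_i}{8},\qquad K_2=\frac{m_1m_2}{m_1+m_2},\qquad
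A_2=-A_1=\frac{K_2}{2}.
\]
Then $\Delta\omega_{sync}=0$ and $P_2=K_2/2$, so \eqref{eq:condition} holds. By
\eqref{eq:hub}, the variables $x=x_2$ and $y=v_2-v_1$ satisfy
\[
\dot x=y,\qquad \dot y=\tfrac12-\sin x-\tfrac18y.
\]
The function $h=\frac12y^2-\cos x$ has derivative $\dot h=y(4-y)/8$. Consider
the open set
\[
G=\{h>3,\ y>0\}=\{y>\sqrt{6+2\cos x}\}.
\]
On its boundary, $h=3$ and $2\le y\le\sqrt8<4$, so $\dot h>0$. At a first exit
from $G$ we would have $\dot h\le0$, so no trajectory leaves $G$. Every
trajectory starting in $G$ therefore has $\Delta\omega_2-\Delta\omega_1>2$ for
all $t\ge0$.

\subsection*{Supplementary Note 2: An Explicit Region of Attraction}

This is the usual energy-barrier estimate of transient stability analysis
\cite{pai}. Assume \eqref{eq:condition}. On the interval
$I_i=[-\pi-a_i,\pi-a_i]$, the function $U_i$ strictly decreases up to $a_i$ and
strictly increases afterwards. At the endpoints,
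\[
U_i(\pm\pi-a_i)-U_i(a_i)=2K_i\cos a_i+2P_ia_i\mp\pi P_i.
\]
Both values are therefore positive. Since $P_ia_i=|P_i||a_i|$, the smaller one
is $b_i$.

For $x$ in the box $Q=\prod_iI_i$, every term of
\[
E(x,v)-E(a,0)=\sum_{i\ge1}\tfrac12m_iv_i^2
 +\sum_{i\ge2}\bigl(U_i(x_i)-U_i(a_i)\bigr)
\]
is nonnegative, and for $x\in\partial Q$ the total is at least $\min_ib_i$. By
\eqref{eq:dissipation}, a trajectory starting in \eqref{eq:basin} thus keeps $x$
inside $Q$ and $v$ bounded, and none of its limit points has $x\in\partial Q$.
As in Step~1, every limit point is a fixed point. The only fixed point with $x$
in the interior of $Q$ is $(a,0)$, so the trajectory converges to it.

\subsection*{Supplementary Note 3: Tree Networks}

Let the lines form a tree with positive symmetric couplings $K_{ij}$, so that
generator $i$ has the coupling term $-\sum_jK_{ij}\sin(\delta_i-\delta_j)$,
summed over its neighbors. Root the tree at generator $1$. For $i\ge2$, let
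$i^-$ be the parent of $i$, and let $T_i$ consist of $i$ and its descendants.
Redefine
\[
\begin{gathered}
x_i=\delta_i-\delta_{i^-},\qquad K_i=K_{ii^-},\\
P_i=\sum_{j\in T_i}(A_j-D_j\Delta\omega_{sync}),
\end{gathered}
\]
and keep the formulas for $v_i$, $U_i$ and $E$. The equations become
$\dot x_i=v_i-v_{i^-}$ and
\[
m_i\dot v_i=-D_iv_i-U_i'(x_i)+\sum_{j:\,j^-=i}U_j'(x_j),
\]
where the term $U_i'(x_i)$ is absent for $i=1$. The same cancellation gives
\eqref{eq:dissipation}. If $v=0$ on a time interval, these equations give
$U_i'(x_i)=0$, first at the leaves and then successively toward the root. Hence
\eqref{eq:fixed} and \eqref{eq:strict} hold, and Steps~1--3 apply word for word.
A stable fixed point exists if and only if $|P_i|<K_i$ for all $i\ge2$. It is
then unique modulo $2\pi$ and asymptotically stable.

\end{document}
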